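\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PE}{P_{\mathcal{E}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\mathrm{d}}

\title{\textbf{Selective inference for multiple pairs of clusters:}\\
\textbf{a short proof by rescaling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test that compares estimated clusters has to take into account that the clusters came from the data. \citet{yunhe} give such a test for several pairs of $K$-means clusters at once, and their main theorem says that its statistic has a truncated $\chi$ distribution under the null hypothesis. Existing proofs, including the shorter ones in the regression literature, split the Gaussian data into independent pieces and then reassemble them. We give a self-contained proof with no independence argument. Stretching a $d$-dimensional subspace by a factor $t$ multiplies volume by $t^d$, and this fact together with the Pythagorean theorem gives the conditional distribution. The proof also covers data-dependent choices of the pairs, and a second stretch gives the truncated $F$ distribution for unknown variance.
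\end{abstract}

\section{Introduction}

A clustering algorithm returns groups that look different even when all observations have the same mean, so classical tests of those differences reject too often. Selective inference \citep{fithian} corrects for this by conditioning on the output of the algorithm. Tests of this kind for one pair of clusters are due to \citet{gao} for hierarchical clustering and to \citet{chenwitten} for $K$-means clustering. In their model, the rows of $X\in\R^{n\times q}$ are independent and
\begin{equation}\label{eq:model}
X_i\sim\mathcal{N}(\mu_i,\sigma^2I_q),\qquad i=1,\dots,n,
\end{equation}
where the matrix $\mu$ with rows $\mu_i$ is unknown. \citet{yunbarber} allow $\sigma$ to be unknown as well, and \citet{yunhe} extend both tests to multiple pairs of clusters. In this work, we simplify the proofs of the theorems of \citet{yunhe}.

\subsection{Null hypothesis for multiple pairs of clusters}

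Let $\cC_1,\dots,\cC_K$ be the estimated clusters, which partition $\{1,\dots,n\}$ into nonempty sets, and let $\bar\mu_{\cC_k}$ be the average of $\mu_i$ over $i\in\cC_k$. For a nonempty set $\cV$ of pairs $k<k'$, the hypothesis to be tested is
\begin{equation}\label{eq:null}
H_{0,\cV}:\quad \bar\mu_{\cC_k}=\bar\mu_{\cC_{k'}}\quad\text{for every }(k,k')\in\cV .
\end{equation}
We make two contributions:
\begin{itemize}
\item for known $\sigma$, we derive the main theorem of \citet[Theorem 1]{yunhe} and its version for data-dependent $\cV$ (their Theorem 3) from one identity between volumes, and
\item for unknown $\sigma$, we derive their Theorems 5 and 7 from a two-parameter form of that identity.
\end{itemize}

Section~\ref{sec:existing} reviews the existing proofs. Sections~\ref{sec:pre} and~\ref{sec:dep} state the results for pre-specified and data-dependent $\cV$, and Section~\ref{sec:unknown} treats unknown variance. Section~\ref{sec:disc} is a brief discussion, and the Appendix contains the proofs.

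We give $\R^{n\times q}$ the Frobenius norm $\|\cdot\|_F$ and write $\vol$ for Lebesgue measure. For a distribution on $(0,\infty)$ with density $f$, its CDF truncated to a set $\cS$ is
\[
F_f(t;\cS)=\int_{\cS\cap(0,t]}f\Big/\int_{\cS}f .
\]
The $\chi_d$ and $F_{d,d^*}$ densities are proportional to $t^{d-1}e^{-t^2/2}$ and $t^{d/2-1}(1+td/d^*)^{-(d+d^*)/2}$, respectively. The level $\alpha\in(0,1)$ is arbitrary.

We write $\cC(x)$ for the outcome of clustering the rows of $x$. For $K$-means, this is the list of assignments from all iterations of Lloyd's algorithm, with any random initialization held fixed. We use only that $\cC$ is a Borel map with countably many values, each of which determines the clusters. Since the null hypothesis depends on the outcome, a statement made ``under the null hypothesis'' is asserted for every $\mu$ and $\sigma$, conditionally on each outcome of positive probability whose null hypothesis is true.

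\section{Existing proofs}\label{sec:existing}

The shortest proof we know is that of \citet[Theorem 3.1]{loftus}, who consider regression with groups of variables. Their result contains the theorems of Sections~\ref{sec:pre} and~\ref{sec:dep} once $X$ is written as a vector. They fix the outcome of the selection, so that the tested projection $P$ is a constant matrix with $P\mu=0$, and invoke three facts:
\begin{enumerate}
\item[(i)] $\|PX\|_F/\sigma$ has a $\chi$ distribution;
\item[(ii)] $PX$ and $X-PX$ are independent, being jointly Gaussian and uncorrelated;
\item[(iii)] the length and the direction of $PX$ are independent, by Basu's theorem.
\end{enumerate}
They then condition on the selection event and apply the probability integral transform. \citet[Appendix D]{watanabe} also rely on Basu's theorem. \citet{yunhe}, following \citet{gao} and \citet{yunbarber}, pass through the same three facts in their Lemmas 9--12.

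The work closest to ours is that of \citet[Lemma 1]{yang}, who obtain the conditional density of $\|PX\|_F$ for any mean and any open selection region. They find the joint density of length and direction inside the tested subspace, where the power of the length reflects the scaling of volumes, and they bring in the orthogonal component through (ii).

We borrow the device of fixing the outcome from \citet{loftus}, and the idea of reading the answer from a joint density from \citet{yang}. The rescaling argument is adapted from the textbook construction of polar coordinates \citep[proof of Theorem 2.49]{folland}. None of these results is assumed below.

\section{Proposed proof for $H_{0,\cV}$ with pre-specified $\cV$}\label{sec:pre}

Suppose that $\sigma$ is known and $\cV$ is fixed in advance. Let $\mathbf{1}_{\cC_k}\in\R^n$ be the indicator vector of $\cC_k$, and set
\[
\mathbf{v}_{k,k'}=\frac{\mathbf{1}_{\cC_k}}{|\cC_k|}-\frac{\mathbf{1}_{\cC_{k'}}}{|\cC_{k'}|},
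\qquad \cE=\operatorname{span}\{\mathbf{v}_{k,k'}:(k,k')\in\cV\},
\qquad d=q\dim\cE .
\]
Let $\PE$ be the orthogonal projection onto $\cE$, and let $\PE^\perp=I_n-\PE$. Then $x\mapsto\PE x$ projects $\R^{n\times q}$ orthogonally onto a subspace of dimension $d\ge1$. Since $\mu^\top\mathbf{v}_{k,k'}=\bar\mu_{\cC_k}-\bar\mu_{\cC_{k'}}$, hypothesis \eqref{eq:null} says that $\PE\mu=0$. Define
\[
T_\sigma=\frac{\|\PE X\|_F}{\sigma},\qquad
Z=(Z_1,Z_2)=\left(\frac{\PE X}{\|\PE X\|_F},\ \PE^\perp X\right),\qquad
x_\sigma(\psi)=\sigma\psi Z_1+Z_2 .
\]
The p-value is $p_\sigma=1-Q_\sigma(T_\sigma)$, with $Q_\sigma$ the conditional null CDF of $T_\sigma$ given $\cC(X)$ and $Z$.

\begin{theorem}[{\citealp[Theorem 1]{yunhe}}]\label{thm:main}
Let $\cS_\sigma=\{\psi\ge0:\cC(x_\sigma(\psi))=\cC(X)\}$. Under $H_{0,\cV}$,
\[
Q_\sigma=F_{\chi_d}(\,\cdot\,;\cS_\sigma)
\qquad\text{and}\qquad
\mathbb{P}\big(p_\sigma\le\alpha\mid\cC(X)\big)=\alpha .
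\]
\end{theorem}

The proof, in Appendix~\ref{app:known}, accounts for each factor of the truncated $\chi_d$ density directly. With $\PE$ held fixed, the linear map $x\mapsto t\PE x+\PE^\perp x$ multiplies $T_\sigma$ by $t$ and changes neither component of $Z$. Its determinant $t^d$ gives the factor $t^{d-1}$. The Gaussian density gives $e^{-t^2/2}$, and the selection event gives the indicator of $\cS_\sigma$.

\begin{remark}\label{rem:compare}
The simplification comes from rescaling in the whole data space, where $Z$ can be treated as a single variable. We never separate its components or identify their distributions. One identity, \eqref{eq:volume} below, therefore replaces (i), (ii) and (iii). Compared with \citet{yang}, it removes the separate computation in the subspace, the surface measure on the sphere, and the appeal to (ii). The proof of \citet{loftus} is about as brief in print, but it takes (i)--(iii) as known, and those facts contain the theorem in the case of no selection. Ours proves that case along with the rest.
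\end{remark}

\begin{remark}
No work is hidden in the formula for the $\chi_d$ density. If $\chi_d$ is defined as the law of the length of a standard normal vector in $\R^d$, then the formula is the case of \eqref{eq:joint} with $n=d$, $q=1$, $\mu=0$, the identity as projection, and no selection.
\end{remark}

\section{Proposed proof for $H_{0,\cV}$ with data-dependent choice of $\cV$}\label{sec:dep}

Now let $\cV=\cV(X)$ for any Borel rule $\cV(\cdot)$, such as choosing the closest or the farthest pairs of cluster centers. The p-value becomes $p_{\sigma,J}=1-Q_{\sigma,J}(T_\sigma)$, with $Q_{\sigma,J}$ the conditional null CDF of $T_\sigma$ given $\cC(X)$, $\cV(X)$ and $Z$.

\begin{theorem}[{\citealp[Theorem 3]{yunhe}}]\label{thm:dep}
Let $\cS_{\sigma,J}=\{\psi\in\cS_\sigma:\cV(x_\sigma(\psi))=\cV(X)\}$. Under $H_{0,\cV}$,
\[
Q_{\sigma,J}=F_{\chi_d}(\,\cdot\,;\cS_{\sigma,J})
\qquad\text{and}\qquad
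\mathbb{P}\big(p_{\sigma,J}\le\alpha\mid\cC(X),\cV(X)\big)=\alpha .
\]
\end{theorem}

Selection enters our argument only as the indicator of a Borel set, so Theorems~\ref{thm:main} and~\ref{thm:dep} have the same proof.

\section{Unknown variance}\label{sec:unknown}

\subsection{Existing proofs}

Selective $F$ tests were developed for regression by \citet{gross} and \citet[Theorem 4.1]{loftus}, and for clustering by \citet{yunbarber}. The proof of \citet{yunhe} adds four lemmas to those for known variance. It applies (i) and (iii) to two projections and (ii) to three. It also needs a further fact, that the ratio of two independent $\chi^2$ variables is independent of their sum. The recent account of \citet[Section 2.3]{chengao} likewise argues through independent lengths and directions.

\subsection{Proposed proof for $H^*_{0,\cV}$}

For unknown $\sigma$, the hypothesis is strengthened to
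\[
H^*_{0,\cV}:\quad \mu_i\text{ is constant over }i\in\cC_k\cup\cC_{k'}\quad\text{for every }(k,k')\in\cV .
\]
Let $\cK$ be the set of indices that occur in some pair of $\cV$. Let $P_1$ be the orthogonal projection that centers the coordinates in each $\cC_k$, $k\in\cK$, and sets all other coordinates to zero. Put
\[
P_2=I_n-\PE-P_1,\qquad d^*=q\operatorname{rank}P_1=q\sum_{k\in\cK}(|\cC_k|-1),\qquad r^*=d^*/d .
\]
The test is defined when $d^*\ge1$, and it uses
\begin{gather*}
T^*=\frac{\|\PE X\|_F^2/d}{\|P_1X\|_F^2/d^*},\qquad
Z^*=\left(\frac{\PE X}{\|\PE X\|_F},\ \frac{P_1X}{\|P_1X\|_F},\ \|\PE X\|_F^2+\|P_1X\|_F^2,\ P_2X\right),\\
x^*(\psi)=\sqrt{\frac{Z_3^*}{\psi+r^*}}\,\Big(\sqrt{\psi}\,Z_1^*+\sqrt{r^*}\,Z_2^*\Big)+Z_4^* .
\end{gather*}
Note that $X=x^*(T^*)$. The p-value is $p_J^*=1-Q_J^*(T^*)$, with $Q_J^*$ the conditional null CDF of $T^*$ given $\cC(X)$, $\cV(X)$ and $Z^*$.

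\begin{theorem}[{\citealp[Theorems 5 and 7]{yunhe}}]\label{thm:unknown}
Let $\cV$ be pre-specified or data-dependent, and let
$\cS_J^*=\{\psi\ge0:\cC(x^*(\psi))=\cC(X),\ \cV(x^*(\psi))=\cV(X)\}$. Under $H^*_{0,\cV}$,
\[
Q_J^*=F_{F_{d,d^*}}(\,\cdot\,;\cS_J^*)
\qquad\text{and}\qquad
\mathbb{P}\big(p_J^*\le\alpha\mid\cC(X),\cV(X)\big)=\alpha .
\]
\end{theorem}

This statement corrects three misprints in the May 2024 version of \citet{yunhe}. There, Theorem 5 has $1-F$ in place of $F$, the definition of $p_J^*$ has $Q$ in place of $1-Q$, and the set $\cS^*_{\cV}$ in Theorem 7 has $\cC$ in place of $\cV$.

\begin{remark}
In Appendix~\ref{app:unknown}, the whole $F$ density comes from the rescaling, and the model is used only through the fact that the density of $X$ is a function of $\|x-\mu\|_F$. Theorem~\ref{thm:unknown} thus holds for every density of that form, although $\PE X$, $P_1X$ and $P_2X$ need not then be independent. Without selection, this robustness of the $F$ test is well known; see, for example, \citet[Proposition 1]{xia}.
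\end{remark}

\section{Discussion}\label{sec:disc}

We have obtained the four theorems of \citet{yunhe} from the determinants of two linear maps, in place of the eight lemmas of the original proofs. The theorems are not new, and neither is rescaling as a tool. What we add is the observation that rescaling the whole data matrix makes the independence arguments unnecessary. Computing the truncation sets is a separate task, and it is the only one that depends on the details of $K$-means; for it we refer to their Propositions 2, 4, 6 and 8. It would be interesting to see whether a similar argument shortens the analysis for an unknown covariance matrix in \citet{chengao}.

\appendix
\section{Appendix}

\subsection{Proofs}

Besides Tonelli's theorem, we use two textbook facts. An invertible linear map multiplies volume by the absolute value of its determinant \citep[Theorem 2.44]{folland}. Two measures that agree on a generating $\pi$-system, and are $\sigma$-finite on it, are equal \citep[Theorem 10.3]{billingsley}.

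We first record the routine last step, which is needed in every proof of these theorems: divide the joint density by the marginal and apply the probability integral transform.

\begin{lemma}\label{lem:normalize}
Suppose that $(T,Z)$ has law $f(t)\mathbf{1}\{t\in\cS_z\}\,\dd t\,\kappa(\dd z)$, where $f$ is a probability density on $(0,\infty)$, $\kappa$ is $\sigma$-finite, and $\{(t,z):t\in\cS_z\}$ is Borel. Then $T$ has conditional CDF $F_f(\,\cdot\,;\cS_Z)$ given $Z$, and $\mathbb{P}(1-F_f(T;\cS_Z)\le\alpha)=\alpha$.
\end{lemma}

\begin{proof}
The density of $Z$ with respect to $\kappa$ is $c(z)=\int_{\cS_z}f$. Hence $c(Z)>0$ almost surely, and $T$ has conditional density $f\mathbf{1}_{\cS_z}/c(z)$ given $Z=z$. Its CDF is continuous, so $\{t:1-F_f(t;\cS_z)\le\alpha\}$ is a half-line $[t_z,\infty)$ with $F_f(t_z;\cS_z)=1-\alpha$. This half-line has conditional probability $\alpha$, and we average over $z$.
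\end{proof}

In both proofs below, we fix an outcome of $(\cC(X),\cV(X))$ that has positive probability and a true null hypothesis. Let $\cA\subseteq\R^{n\times q}$ be the set of matrices with that outcome. By \eqref{eq:model}, given $X\in\cA$, the density of $X$ is proportional to
\begin{equation}\label{eq:density}
\mathbf{1}\{x\in\cA\}\,e^{-\|x-\mu\|_F^2/(2\sigma^2)} .
\end{equation}
The projections built from the fixed outcome are constant matrices. We use them to define $T_\sigma$, $Z$, $T^*$ and $Z^*$ as functions of $x$, whether or not $x\in\cA$, discarding the null set on which a denominator vanishes. On $\cA$, these functions agree with the statistics in the theorems.

\subsubsection{Proofs of Theorems \ref{thm:main} and \ref{thm:dep}}\label{app:known}

We prove Theorem~\ref{thm:dep}. For $t>0$, the linear map $x\mapsto t\PE x+\PE^\perp x$ has determinant $t^d$, multiplies $T_\sigma$ by $t$, and preserves $Z$. Hence, for every Borel set $B$ of values of $Z$,
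\begin{equation}\label{eq:volume}
\vol\{T_\sigma\le t,\ Z\in B\}=t^d\,\nu(B),
\qquad\text{where }\nu(B):=\vol\{T_\sigma\le1,\ Z\in B\}.
\end{equation}
These volumes are finite for bounded $B$, so they determine the image of $\vol$ under $(T_\sigma,Z)$. That image is a constant multiple of $t^{d-1}\,\dd t\,\nu(\dd z)$.

If $(T_\sigma,Z)=(t,z)$, then $x=\sigma tz_1+z_2$. Since $\PE\mu=0$, the matrix $z_2-\mu$ is orthogonal to $z_1$, and so $\|x-\mu\|_F^2=\sigma^2t^2+\|z_2-\mu\|_F^2$. By \eqref{eq:density}, the law of $(T_\sigma,Z)$ given $X\in\cA$ is therefore proportional to
\begin{equation}\label{eq:joint}
t^{d-1}e^{-t^2/2}\,\mathbf{1}\{\sigma tz_1+z_2\in\cA\}\,\dd t
\;\cdot\;e^{-\|z_2-\mu\|_F^2/(2\sigma^2)}\,\nu(\dd z).
\end{equation}
Here $t^{d-1}e^{-t^2/2}$ is the $\chi_d$ density up to a constant, and at $z=Z$ the indicator is that of $t\in\cS_{\sigma,J}$. Lemma~\ref{lem:normalize} gives both claims of Theorem~\ref{thm:dep}. Theorem~\ref{thm:main} is the case in which $\cV(\cdot)$ is constant. \qed

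\subsubsection{Proof of Theorem \ref{thm:unknown}}\label{app:unknown}

Vectors in $\cE$ are constant on each cluster, so $P_1\PE=0$, and the projections $\PE$, $P_1$ and $P_2$ are mutually orthogonal. Under $H^*_{0,\cV}$ we have $\PE\mu=P_1\mu=0$. Write $m=d+d^*$ and $Y=(Z_1^*,Z_2^*,Z_4^*)$.

For $t,b>0$, the linear map $x\mapsto b\sqrt t\,\PE x+bP_1x+P_2x$ has determinant $t^{d/2}b^m$. It multiplies $T^*$ by $t$ and $\|P_1x\|_F$ by $b$, and it preserves $Y$. Hence
\[
\vol\{T^*\le t,\ \|P_1x\|_F\le b,\ Y\in B\}=t^{d/2}b^m\,\nu^*(B),
\]
where $\nu^*(B)$ is the left side at $t=b=1$, which is finite for bounded $B$. The image of $\vol$ under $(T^*,\|P_1x\|_F,Y)$ is thus proportional to $t^{d/2-1}b^{m-1}\,\dd t\,\dd b\,\nu^*(\dd y)$.

Put $\rho=\sqrt{Z_3^*}=b\sqrt{1+t/r^*}$, so that $(\rho,Y)$ is a relabeling of $Z^*$. For fixed $t$, the substitution from $b$ to $\rho$ is linear and gives $b^{m-1}\dd b=(1+t/r^*)^{-m/2}\rho^{m-1}\dd\rho$. By the Pythagorean theorem, $\|x-\mu\|_F^2=\rho^2+\|y_3-\mu\|_F^2$, where $y_3=P_2x$. By \eqref{eq:density}, the law of $(T^*,\rho,Y)$ given $X\in\cA$ is therefore proportional to
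\[
t^{d/2-1}(1+t/r^*)^{-m/2}\,\mathbf{1}\{x^*(t)\in\cA\}\,\dd t
\;\cdot\;\rho^{m-1}e^{-(\rho^2+\|y_3-\mu\|_F^2)/(2\sigma^2)}\,\dd\rho\,\nu^*(\dd y),
\]
with $x^*(t)$ formed from $(\rho,y)$. Here $t^{d/2-1}(1+t/r^*)^{-m/2}$ is the $F_{d,d^*}$ density up to a constant, and the indicator is that of $t\in\cS_J^*$. Lemma~\ref{lem:normalize} gives both claims. \qed

\end{document}
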